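# How Large Must a Generative Bootstrap Sampler Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generative Bootstrap Sampler replaces repeated refitting by a generator that minimizes the expected weighted loss. Its justification allows the generator to be an arbitrary function, which leaves open whether a small one exists. We study this question for $n$ observations and $p$ parameters, with no statistical assumption on the data. For every convex loss and every data set, we show that a fixed relative accuracy is attained by a polynomial generator whose size is independent of $n$ and quasi-polynomial in $p$. At inverse-polylogarithmic accuracy the answer depends on the loss, and we determine it up to logarithmic factors. The worst-case size is $p^2$ for least squares, $p\sqrt{np}$ for quantile and Huber regression, and $pn$ for logistic regression with offsets. The generators attaining these rates are built from a single fit, and the lower bounds hold for every architecture and training method.

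## 1 Introduction

The bootstrap (Efron, 1979) and its random-weight versions (Rubin, 1981; Newton and Raftery, 1994) measure uncertainty by refitting a model many times, and each refit uses all of the data. The *Generative Bootstrap Sampler* (GBS) of Shin, Wang and Liu (2020) trains one generator by minimizing the expected weighted loss, and then draws replicates from it. Nie and Ročková (2022) and Sohn and Ročková (2026) build on this idea.

Shin, Wang and Liu prove that the minimizer over all functions reproduces the bootstrap, and they appeal to universal approximation to pass to neural networks. This argument gives no useful bound on size. Size is the central issue, because a generator as large as the data could simply store them and refit. Other shortcuts, such as little bootstraps (Kleiner et al., 2014), the score bootstrap (Kline and Santos, 2012) and Taylor expansion in the weights (Giordano et al., 2019), are justified by asymptotic regularity or smoothness. We ask what convexity alone allows, and obtain three answers.

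• **A small generator always exists.** For any convex losses, relative accuracy $\varepsilon$ in the GBS objective is attained by a polynomial with $\exp\{O(\varepsilon^{-2}\log^2(p/\varepsilon))\}$ coefficients. This bound involves no sample size, smoothness constant or condition number.

• **Robust regression needs about $\sqrt{np}$ rows.** For quantile and Huber regression, with any design and any convex penalty, one fit selects $O(\sqrt{np}\,\varepsilon^{-2}\log^5(n/\varepsilon))$ rows. These rows, one vector and one covariance matrix produce all later replicates.

• **The rates cannot be improved.** We prove matching lower bounds on the number of bits in any generator. For logistic regression with offsets, a sufficiently accurate generator must in the worst case be nearly as large as the data.

The closest bootstrap algorithm is due to Chernozhukov, Fernández-Val and Melly (2022), who extend Portnoy and Koenker (1997). It computes exact quantile regression replicates from working sets of order $\sqrt{np}$. That size is motivated by regular asymptotics, and each replicate still checks all $n$ residuals.

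Worst-case guarantees are available for coresets (Cohen and Peng, 2015), but they are relative to the total loss. This is typically of order $n$, whereas the bootstrap improves on the original fit by an amount of order $p$. At that resolution the coreset bounds exceed $n$. Jambulapati et al. (2024) sparsify the Taylor remainders of $\ell_q$ losses for $1<q\le2$. For quantile loss the remainders are one-sided hinges, which in general have no multiplicative sparsifier. We overcome this by showing that the bootstrap's own fluctuation bounds the Gaussian width of the region that it explores.

Several tools come from earlier work.

- Theorem 2.1 adapts the influence argument of Friedgut (1998) and the Hermite truncation used for $K$-convexity (Pisier, 1989).
- The Gaussian coupling follows Eldan et al. (2020), and the chaining follows Rudelson (1999) and Jambulapati et al. (2024).
- Resampling by a random linear term goes back to Parzen et al. (1994). Centering at the fit is standard in subsampling algorithms (Cornish et al., 2019).
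- Munteanu et al. (2018) use square-root leverage scores and prove lower bounds for logistic coresets. Li et al. (2021) prove lower bounds for sketches that evaluate a loss. Our lower bounds apply to objects that only produce random points.

Our accuracy criterion is the GBS objective itself. Section 5 explains what it does not control.

## 2 Bootstrap Generators

### 2.1 The Weighted Bootstrap and the Accuracy of a Generator

Let $\ell_1,\dots,\ell_n$ be the losses of $n\ge3$ fixed observations, and let $\ell_0$ be a penalty, possibly zero. All are finite convex functions on $\mathbb R^p$ that are bounded below. For independent $\mathrm{Exp}(1)$ weights, put
$$L_w=\ell_0+\sum_{j=1}^n w_j\ell_j,\qquad L=\sum_{j=0}^n\ell_j .$$
We assume that $L(\theta)\to\infty$ as $|\theta|\to\infty$. Fix a minimizer $\hat\theta$ of $L$ and a measurable minimizer $\hat\theta_w$ of $L_w$. The size of a bootstrap fluctuation is
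$$\Omega_w=\{L(\hat\theta_w)-L(\hat\theta)\}+\{L_w(\hat\theta)-L_w(\hat\theta_w)\}.$$
Both terms are nonnegative, and $\mathbb E\,\Omega_w$ is the random-weight form of the optimism estimate of Efron (1983). We call $t>0$ a *bootstrap scale* if $\mathbb P(\Omega_w\le t)\ge0.9$.

A *generator* is a stored rule that turns random inputs of known law into an output $\theta^*\in\mathbb R^p$. It has no access to the data beyond what it stores. For $0<\varepsilon\le1/2$, it is *$\varepsilon$-accurate at scale $t$* if $\theta^*$ and $w$ can be coupled so that
$$\mathbb E\Big[1\{\Omega_w\le t\}\,\min\{t,\;L_w(\theta^*)-\min L_w\}\Big]\le\varepsilon t. \tag{1}$$

For $\theta^*=G(w)$, the left side is the excess of the GBS objective over its optimum, truncated so that rare extreme replicates cannot dominate. Allowing a coupling also covers generators with other inputs, such as subgroup weights. For least squares, the excess is the squared distance from $\theta^*$ to $\hat\theta_w$ in the weighted Gram norm. Thus (1) asks for an error that is small compared with the spread of the bootstrap.

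Throughout, $g$ denotes a standard Gaussian vector and $e_l$ a coordinate vector. Constants $c,C>0$ are absolute, except that they may depend on the function $\rho$ below.

### 2.2 The Size of a Generator

**Theorem 2.1.** *For all convex losses as above, every bootstrap scale and every $\varepsilon$, there is an $\varepsilon$-accurate generator that is a polynomial of degree at most $C\varepsilon^{-1}\log(p/\varepsilon)$ in at most $(p/\varepsilon)^{C/\varepsilon}$ independent Gaussian and exponential variables. It has at most*
$$\exp\{C\varepsilon^{-2}\log^2(p/\varepsilon)\}$$
*coefficients.*

*Proof.* See Appendix A.2. $\square$

For higher accuracy we consider regression losses $\ell_j(\theta)=\rho(\langle x_j,\theta\rangle-y_j)$ with $p\le n$. Define $m$ by the following table.

| Model | $\rho(v)$ | $m$ |
|---|---|---|
| Least squares | $v^2$ | $p$ |
| Quantile, fixed $\tau\in(0,1)$ | $v_+-\tau v$ | $\sqrt{np}$ |
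| Huber | $\int_0^v\max\{-1,\min(1,u)\}\,du$ | $\sqrt{np}$ |
| Logistic | $\log(1+e^v)$ | $n$ |

In the logistic model the label is absorbed into the sign of $x_j$, and $y_j$ is an offset.

**Theorem 2.2.** *The following hold for each model in the table.*

*(a) For every data set, convex penalty, bootstrap scale and $\varepsilon$, there is an $\varepsilon$-accurate generator that stores the penalty, at most $Cm(\varepsilon^{-1}\log n)^C$ weighted rows, and $O(p^2)$ further numbers. For quantile and Huber regression, $C\sqrt{np}\,\varepsilon^{-2}\log^5(n/\varepsilon)$ rows suffice.*

*(b) Let $n$ be large, $\varepsilon\le(\log n)^{-28}$, and $(\log n)^C\le p\le n/(\log n)^C$. Suppose that a family of $2^b$ generators contains an $\varepsilon$-accurate member for every unpenalized data set and every bootstrap scale. Then*
$$b\ge mp/(\log n)^C .$$

Part (a) is proved in Section 3 and part (b) in Section 4. A network with $b$ bits of parameters is one example of a family in (b).

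### 2.3 The Region Explored by the Bootstrap

Choose $a_j\in\partial\ell_j(\hat\theta)$ with $\sum_{j=0}^na_j=0$. For the upper bounds we translate so that $\hat\theta=0$ and $\ell_j(0)=0$. Set
$$D_j(\theta)=\ell_j(\theta)-\langle a_j,\theta\rangle\ge0,\qquad Z_w=\sum_{j=1}^n(w_j-1)a_j,\qquad \Sigma=\sum_{j=1}^na_ja_j^{\mathrm T}.$$
Then
$$L=\sum_{j=0}^nD_j,\qquad L_w(\theta)=\langle Z_w,\theta\rangle+D_0(\theta)+\sum_{j=1}^nw_jD_j(\theta). \tag{2}$$
The compact convex set $T_t=\{L\le t\}$ contains $\hat\theta_w$ whenever $\Omega_w\le t$.

**Lemma 2.3.** *If $t$ is a bootstrap scale, then*

*(i) $\theta^{\mathrm T}\Sigma\theta\le Ct^2$ for all $\theta\in T_t$;*

*(ii) $\mathbb E\min_{T_t}L_w\ge-Ct$;*

*(iii) $\mathbb E\sup_{\theta\in T_t}\langle g,\Sigma^{1/2}\theta\rangle\le Ct\log^{3/2}n$.*

*Proof.* (i) Fix $\theta\in T_t$ and let $X=-\langle Z_w,\theta\rangle$. Since $-L_w(\theta)\le\Omega_w$, equation (2) and Markov's inequality give $\mathbb P(X\le11t)\ge0.8$. The variable $X$ is centered and log-concave, with variance $\sigma^2=\theta^{\mathrm T}\Sigma\theta$. If $\sigma>0$, such a variable is nonnegative with probability at least $1/e$ and has density at most $1/\sigma$ (Lovász and Vempala, 2007). Hence $\mathbb P(X>\sigma/10)>0.2$, and $\sigma\le110t$.

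(ii) By (i), $\sum_{j\ge1}\ell_j(\theta)^2\le Ct^2$ on $T_t$, so $w\mapsto-\min_{T_t}L_w$ is $Ct$-Lipschitz. Its variance is at most $Ct^2$, by the inequality $\operatorname{Var}f(w)\le4\mathbb E|\nabla f(w)|^2$ (Bobkov and Ledoux, 1997). It is at most $t$ with probability at least $0.9$, so its mean is at most $Ct$.

(iii) By (2),
$$\sup_{T_t}\langle-Z_w,\theta\rangle\le-\min_{T_t}L_w+t\max(1,w_1,\dots,w_n).$$
The right side has mean at most $Ct\log n$. Condition on whether each $w_j$ exceeds its median. The conditional means of the $1-w_j$ are $\xi_j\log2$, with independent uniform signs $\xi_j$. Jensen's inequality gives $\mathbb E\sup_{T_t}\sum_j\xi_j\langle a_j,\theta\rangle\le Ct\log n$. By the contraction principle, replacing signs by Gaussians costs at most the factor $\mathbb E\max_{j\le n}|g_j|\le C\sqrt{\log n}$. $\square$

### 2.4 Computational Strategy

Let $\Lambda=\log(3np/\varepsilon)$. For a positive semidefinite matrix $S$, write $\|x\|_{S^{-1}}=(x^{\mathrm T}S^+x)^{1/2}$ when $x$ is in the range of $S$, and $\infty$ otherwise.

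Call scores $\sigma_1,\dots,\sigma_n\in[0,\infty]$ *admissible* at scale $t$, with constant $A\ge1$, if the following holds. For every $h>0$, the set $T_{2t}$ has a partition into at most $\exp(A\Lambda^2t/h)$ cells, within each of which
$$\Big(\sqrt{D_j(\theta)}-\sqrt{D_j(\theta')}\Big)^2\le\sigma_jh\qquad\text{for all }j\ge1. \tag{3}$$
Section 3 gives explicit scores that are admissible at every bootstrap scale. The algorithm therefore does not need to know $t$.

**Algorithm 1** A generator built from one fit.

- **Preparation step**
  - Compute $\hat\theta$, the $a_j$, $\Sigma$ and the scores. Set $\delta=\varepsilon/4$ and $\eta=c_0\varepsilon^2/(A\Lambda^5)$, where $c_0$ is a small absolute constant.
  - If $\|a_j\|_{\Sigma^{-1}}>\eta$, set $q_j=1$. Otherwise let $q_j$ be $\min\{1,\max(1/n,\sigma_j/\eta)\}$, rounded up to a power of two.
  - Keep $H=\{j:q_j=1\}$. Keep each other index independently with probability $q_j$, and call the resulting set $J$.
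- **Generation step**
  - Draw $Y\sim N(0,\sum_{j\notin H}a_ja_j^{\mathrm T})$ and independent $w_j\sim\mathrm{Exp}(1)$ for $j\in H$.
  - Return a minimizer of the following function, or a fixed point if none exists:

$$\tilde L(\theta)=\Big\langle Y+\sum_{j\in H}(w_j-1)a_j,\theta\Big\rangle+\sum_{j\in H}(w_j+\delta)D_j(\theta)+(1+\delta)\Big\{D_0(\theta)+\sum_{j\in J}\frac{D_j(\theta)}{q_j}\Big\}.$$

Here and below, $j\notin H$ ranges over $1,\dots,n$. Up to a constant, $\tilde L$ is a weighted sum of the kept losses and the penalty, plus $\langle Y+z_0,\theta\rangle$ for one fixed vector $z_0$.

**Theorem 2.4.** *Suppose that the scores are admissible at a bootstrap scale $t$. With probability at least $0.9$ over $J$, Algorithm 1 is $\varepsilon$-accurate at scale $t$. The expected number of kept observations is at most*
$$2+2\sum_{j=1}^n\min(1,\sigma_j/\eta)+\min\{p/\eta^2,\sqrt{np}/\eta\}. \tag{4}$$

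*Proof.* See Appendix A.3. $\square$

By Markov's inequality, with probability at least $0.8$ the generator is accurate and keeps at most ten times (4).

## 3 Examples

Let $\|\theta\|_*=\max_{j\le n}|\langle u_j,\theta\rangle|$, where $|u_j|\le1$. We use two forms of the Sudakov inequalities (Ledoux and Talagrand, 1991, Section 3.3).

**(S1)** A Euclidean ball of radius $R$ splits into at most $\exp(C\Lambda R^2/h^2)$ cells of $*$-diameter at most $h$.

**(S2)** A set $K$ of Gaussian width $W=\mathbb E\sup_K\langle g,\cdot\rangle$ splits into at most $\exp(C\sqrt\Lambda\,W/h)$ such cells.

The first is the dual Sudakov inequality. For the second, cover $K$ by $\exp(CW^2/R^2)$ Euclidean balls of radius $R$, apply (S1), and take $R^2=Wh/\sqrt\Lambda$. Rows with $x_j=0$ can be ignored.

### 3.1 Linear Regression

Here $D_j(\theta)=\langle x_j,\theta\rangle^2$. Let $S=\sum_jx_jx_j^{\mathrm T}$ and $\sigma_j=\|x_j\|_{S^{-1}}^2$, so that $\sum_j\sigma_j\le p$. The left side of (3) is at most $\sigma_j\langle u_j,S^{1/2}(\theta-\theta')\rangle^2$ for a unit vector $u_j$. Also $S^{1/2}T_{2t}$ lies in a ball of radius $\sqrt{2t}$. Applying (S1) with diameter $\sqrt h$ proves admissibility, and (4) is $O(p/\eta^2)$.

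### 3.2 Logistic Regression and Other Lipschitz Losses

**Proposition 3.1.** *If $\rho$ is convex and $1$-Lipschitz, the scores $\sigma_j=\|x_j\|_{\Sigma^{-1}}$ are admissible at every bootstrap scale, with an absolute constant.*

*Proof.* If $\sigma_j<\infty$, then $x_j=\sigma_j\Sigma^{1/2}u_j$ for a unit vector $u_j$. The left side of (3) is at most
$$|D_j(\theta)-D_j(\theta')|\le2\sigma_j|\langle u_j,\Sigma^{1/2}(\theta-\theta')\rangle|.$$
By Lemma 2.3(iii), $\Sigma^{1/2}T_{2t}$ has width at most $C\Lambda^{3/2}t$. Apply (S2). $\square$

In particular, $O(\eta^{-1}\sqrt{np/\nu})$ rows suffice whenever $\Sigma\succeq\nu\sum_jx_jx_j^{\mathrm T}$. In logistic regression $\nu$ can be arbitrarily small, because well-classified observations have almost no gradient. In that model Theorem 2.2(a) is obtained by keeping all rows and refitting.

### 3.3 Quantile Regression

Write $a_j=\psi_jx_j$. With $a_0$ fixed, the subgradient choices $\psi$ satisfying $\sum_j\psi_jx_j=-a_0$ form a polytope. Choose a vertex. All but at most $p$ of its coordinates belong to $\{-\tau,1-\tau\}$.

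Give the exceptional rows the score $\infty$, and use Proposition 3.1 for the others. Their scores sum to at most
$$\frac{1}{\min(\tau,1-\tau)}\sum_{j=1}^n\|a_j\|_{\Sigma^{-1}}\le\frac{\sqrt{np}}{\min(\tau,1-\tau)},$$
because $\sum_j\|a_j\|^2_{\Sigma^{-1}}\le p$. Hence (4) is $O(\sqrt{np}/\eta)$.

This bound also holds in bits. Suppose that there is no penalty, $\tau$ is rational, $\varepsilon$ is a power of two, and the data are $O(\log n)$-bit integers. The covariance of $Y$ then has $O(\log n)$-bit entries. By Cramer's rule, $z_0$ has $O(p\Lambda)$-bit entries. The whole generator takes $O(p\sqrt{np}\,\Lambda/\eta)$ bits.

### 3.4 Robust Regression

For Huber's loss, write $a_j=\psi_jx_j$ and let $I=\{j:|\psi_j|\le1/2\}$. Outside $I$, use the scores of Proposition 3.1, which sum to at most $2\sqrt{np}$.

For $j\in I$, write $D_j(\theta)=d_j(\langle x_j,\theta\rangle)$. Since $d_j''=1$ almost everywhere on $[-1/2,1/2]$, we have $d_j(u)\ge\min(u^2,|u|)/4$. Since $|d_j'|\le2$ and $(d_j')^2\le2d_j$,
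$$\big(\sqrt{d_j(u)}-\sqrt{d_j(u')}\big)^2\le2\min(|u-u'|^2,|u-u'|). \tag{5}$$

Put $S=\sum_{j\in I}x_jx_j^{\mathrm T}$, $v_j=(S^+)^{1/2}x_j$ and $\sigma_j=|v_j|\le1$. These scores sum to at most $\sqrt{np}$. For $\theta\in T_{2t}$, split
$$S^{1/2}\theta=\sum_{j\in I}\langle x_j,\theta\rangle v_j$$
according to whether $|\langle x_j,\theta\rangle|\le1$. The first part lies in a ball of radius $C\sqrt t$. The second lies in $Ct\operatorname{conv}\{\pm v_j\}$, which has width at most $Ct\sqrt\Lambda$.

With $u_j=v_j/\sigma_j$, apply (S1) to the first part at diameter $\sqrt h$, and (S2) to the second at diameter $h$. This gives at most $\exp(C\Lambda t/h)$ cells in which $|\langle x_j,\theta-\theta'\rangle|\le\sigma_j(\sqrt h+h)$. The right side of (5) is then at most $8\sigma_jh$. Rescaling $h$ and intersecting with the partition of Proposition 3.1 proves admissibility. This completes the proof of Theorem 2.2(a).

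## 4 Lower Bounds for Arbitrary Generators

In this section $\Lambda=\log n$, $\gamma=\Lambda^{-14}$ and $\varepsilon=\gamma^2$. Both $p$ and $n/p$ exceed a sufficiently large power of $\Lambda$. We no longer translate $\hat\theta$ to zero. For vector fields, write $\langle\Phi,\Psi\rangle_2=\mathbb E\langle\Phi(g),\Psi(g)\rangle$, with norm $\|\cdot\|_2$.

### 4.1 What an Accurate Generator Reveals

Let $\mathcal B=\{|\theta|\le\Lambda\sqrt p\}$ and $1\le\lambda\le\Lambda$. Consider a convex $f\ge0$ with $f(0)=0$, and define
$$F_g(\theta)=f(\theta)-\lambda\langle g,\theta\rangle,\qquad\Phi(g)=\nabla f(g)-\lambda g,\qquad \operatorname{Gap}(f)=\mathbb E\big[F_g(g)-\min_{\mathcal B}F_g\big].$$
We require
$$f\ge4\lambda\Lambda p\ \text{ on }\partial\mathcal B,\qquad\|\Phi\|_2\le2\sqrt p. \tag{6}$$

A data set *realizes* $f$ if, after all losses are multiplied by a positive constant, $w$ can be coupled with $g$ so that, with probability at least $1-\gamma$,
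$$|g|\le2\sqrt p,\qquad|L_w(\theta)-L_w(0)-F_g(\theta)|\le\gamma\{p+f(\theta)\}\quad\text{on }\mathcal B. \tag{7}$$
We also require (7) for $w=(1,\dots,1)$ and $g=0$.

**Lemma 4.1.** *Each generator determines a field $\Psi$ with $\|\Psi\|_2\le2\Lambda\sqrt p$ and the following property. If a data set realizes a function satisfying (6), then $t=C\Lambda^2p$ is a bootstrap scale. If the generator is $\varepsilon$-accurate at that scale, then*
$$\langle\Phi,\Psi\rangle_2\ge\operatorname{Gap}(f)-Cp/\Lambda^5 .$$

*Proof.* Let $\bar\theta=\theta^*1\{\theta^*\in\mathcal B\}$. Couple $\bar\theta$ with a standard Gaussian $g'$ so as to maximize $\mathbb E\langle g',\bar\theta\rangle$. Set $\Psi(z)=z-\mathbb E[\bar\theta\mid g'=z]$. This depends only on the law of $\theta^*$ and has the stated norm.

Under (7), $L_w-L_w(0)>p$ on $\partial\mathcal B$, and by convexity also outside $\mathcal B$. Thus any point with $L_w(\theta)-L_w(0)\le p$ lies in $\mathcal B$, and (7) gives $f(\theta)\le C\Lambda^2p$ there. Applying this to $\hat\theta_w$, and with unit weights to $\hat\theta$, yields $\Omega_w\le C\Lambda^2p=t$.

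Glue the three couplings on one probability space. By (1), there is an event $E$ of probability at least $1-2\gamma$ on which (7) holds and $L_w(\theta^*)-\min L_w\le\gamma t\le p$. On $E$ we have $\bar\theta=\theta^*$, and any minimizer of $F_g$ on $\mathcal B$ has $f\le2\Lambda^2p$. Therefore
$$F_g(\bar\theta)\le\min_{\mathcal B}F_g+C\gamma\Lambda^2p\quad\text{on }E.$$
Use $|\min_{\mathcal B}F_g|\le\Lambda^2\sqrt p\,|g|$, the inequality $\mathbb E\langle g',\bar\theta\rangle\ge\mathbb E\langle g,\bar\theta\rangle$, and Cauchy–Schwarz on $E^c$. These give
$$\mathbb E[1_EF_{g'}(\bar\theta)]\le\mathbb E\min_{\mathcal B}F_g+C\sqrt\gamma\,\Lambda^2p .$$

On the other hand, convexity gives
$$F_{g'}(\bar\theta)\ge\{F_{g'}(g')-\langle\Phi(g'),g'\rangle\}+\langle\Phi(g'),\bar\theta\rangle .$$
The term in braces is at most $F_{g'}(0)=0$, so multiplying it by $1_E$ can only increase it. Applying Cauchy–Schwarz to the last term on $E^c$, we obtain
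$$\mathbb E[1_EF_{g'}(\bar\theta)]\ge\mathbb EF_g(g)-\langle\Phi,\Psi\rangle_2-C\sqrt\gamma\,\Lambda p .$$
The two bounds prove the lemma. $\square$

Both constructions below produce the linear term of $F_g$ in the same way. Let $K=\lfloor n/(4p)\rfloor$. For each coordinate $l$ and each sign, include $K$ *noise rows* whose rescaled loss on $\mathcal B$ is $\pm\lambda\theta_l/\sqrt{2K}$ plus a constant.

A difference of two independent $\mathrm{Gamma}(K)$ variables has the law of $\sqrt{2\Gamma}\,g_1$, where $\Gamma\sim\mathrm{Gamma}(K)$ is independent of $g_1$. Indeed, both have characteristic function $(1+u^2)^{-K}$. So these rows contribute $-\lambda\sum_l\sqrt{\Gamma_l/K}\,g_l\theta_l$. With probability $1-o(\gamma)$, we have $|g|\le2\sqrt p$ and this contribution differs from $-\lambda\langle g,\theta\rangle$ on $\mathcal B$ by at most $C\Lambda^{5/2}p/\sqrt K=o(\gamma p)$. Unused rows are set to zero.

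### 4.2 Linear Regression

Let $\Xi$ be symmetric, with independent uniform entries $\pm1/(10\sqrt p)$ on and above the diagonal. With probability at least $1/2$, $\|\Xi\|\le0.3$. On this event take $\lambda=1$ and $f(\theta)=\theta^{\mathrm T}(I+\Xi)\theta/2$. Then $\Phi(g)=\Xi g$, $\|\Phi\|_2^2=p/100$, and (6) holds. Moreover, $F_g(g)-\min F_g\ge|\Xi g|^2/3$, and the minimizer is in $\mathcal B$ except with exponentially small probability. Hence $\operatorname{Gap}(f)\ge p/400$.

To realize $f$, take $K$ copies of each row of $\{(I+\Xi)/2\}^{1/2}$ with response zero, and divide the losses by $K$. The averaged weights are all $1+o(\gamma)$ with probability $1-o(\gamma)$. Noise rows are obtained, with arbitrarily small error, from a small multiple of $e_l$ and a large response.

For a fixed $\Psi$, we have $\langle\Phi,\Psi\rangle_2=\operatorname{tr}(\Xi\,\mathbb E[g\Psi(g)^{\mathrm T}])$. By Bessel's inequality, the expected matrix has Frobenius norm at most $2\Lambda\sqrt p$. Hoeffding's inequality gives
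$$\mathbb P_\Xi\{\langle\Phi,\Psi\rangle_2\ge p/800\}\le e^{-cp^2/\Lambda^2}.$$
Lemma 4.1 and a union bound over the family yield $b\ge cp^2/\Lambda^2$.

### 4.3 Quantile, Robust and Logistic Regression

Up to a positive factor, each remaining loss differs by a bounded function from $v_+-\tau v$. Here $\tau=1/2$ for Huber's loss and $\tau=0$ for the logistic loss. Multiply each row by $n^{10}$, round it to integers, and divide the losses by $n^{10}$. This approximates the piecewise linear loss within $n^{-7}$ on $\mathcal B$, which is negligible in (7). We may therefore assume $\rho(v)=v_+-\tau v$. Noise rows then come from multiples of $e_l$ with sufficiently negative $y$.

**The data sets.** Put
$$M=\begin{cases}\lfloor\gamma^2\sqrt{np}\rfloor,&\tau>0,\\ \lfloor\gamma^4n\rfloor,&\tau=0,\end{cases}\qquad k=\Big\lfloor\frac n{4M}\Big\rfloor,\qquad\beta=\frac pM .$$
Define $s$ by $\mathbb P(|g_1|>s)=\beta$, and let $\lambda=2\varphi(s)/\beta$, where $\varphi$ is the normal density. Mills' inequalities give $1\le s\le\lambda\le2s\le C\sqrt\Lambda$. For independent uniform unit vectors $U=(u_1,\dots,u_M)$, set
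$$f_U(\theta)=\sum_{i=1}^M(|\langle u_i,\theta\rangle|-s)_+ .$$

Take $k$ copies of each row $(\pm u_i,s)$, add the noise rows, and divide the losses by $k$. Since $k\ge c\gamma^{-4}$, all averaged weights are $1+o(\gamma)$ with probability $1-o(\gamma)$. The terms $-\tau v$ add a random linear function. Its coefficient vector has mean squared norm
$$2\tau^2M/k\le C\gamma^4p. \tag{8}$$
By Markov's inequality, with probability $1-O(\gamma^{3/2})$ this function is bounded by $\gamma^{5/4}\Lambda p=o(\gamma p)$ on $\mathcal B$. Hence the data realize $f_U$.

Inequality (8) is where the two rates separate. It limits $M$ to about $\sqrt{np}$ when $\tau>0$, and it imposes no limit when $\tau=0$.

**Typical configurations.** Call $U$ *typical* if

1. $\|\beta\sum_iu_iu_i^{\mathrm T}-I\|\le\gamma$;
2. $|\langle u_i,u_{i'}\rangle|\le\gamma^2/4$ for $i\ne i'$;
3. $\sum_i|\langle u_i,\theta\rangle|\ge M|\theta|/(2\sqrt p)$ for all $\theta$;
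4. $\operatorname{Gap}(f_U)\ge p/\Lambda^4$.

Conditions 1 and 2 fail with probability $o(1/n)$, by the standard covariance bound and the cap bound $\mathbb P(|\langle u_i,e_1\rangle|>r)\le2e^{-pr^2/2}$ (Vershynin, 2018). For unit $\theta$, the sum in condition 3 has mean at least $0.7M/\sqrt p$. Its largest deviation has mean at most $4\sqrt M$, by symmetrization and contraction. Bounded differences then give failure probability at most $e^{-cM/p}$. Condition 3 implies the first part of (6).

For condition 4, draw $g$ independently of $U$. Put $\psi(v)=\operatorname{sign}(v)1\{|v|>s\}$ and $v_i=\langle u_i,g\rangle$. Let $u_i^\perp$ be the projection of $u_i$ onto $g^\perp$, and set $W=\sum_i\psi(v_i)u_i^\perp$. Given $g$ and all the $v_i$, the $u_i^\perp$ are independent and uniform on spheres in $g^\perp$. Thus
$$\mathbb E|W|^2=M\,\mathbb E[\psi(v_1)^2(1-v_1^2/|g|^2)]\ge p/3 .$$

The following statements hold in turn, except with probability smaller than any power of $1/n$.

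- We have $|g|^2\le p(1+1/\Lambda)$.
- The cap bound then gives $\mathbb P(|v_i|>s\mid g)\le Cs\beta$, so at most $Csp$ of the $\psi(v_i)$ are nonzero.
- Given also $u_i$, the other terms of $\langle u_i,W\rangle$ have a sub-Gaussian sum with variance proxy $Cs$. Hence $\max_i|\langle u_i,W\rangle|\le\Lambda$, and consequently $|W|^2\le Cs\Lambda p$.

On this event, $\theta=g-hW$ lies in $\mathcal B$ for $h=\Lambda^{-3}$. Since $W\perp g$, expanding each hinge gives
$$F_g(g)-F_g(\theta)\ge h|W|^2-h\Lambda\,\#\{i:\,||v_i|-s|\le h\Lambda\}.$$
Each $v_i$ is standard normal, so the count has mean at most $Ch\Lambda sp$. All the quantities involved have polynomially bounded second moments, so the exceptional event is negligible. We obtain $\mathbb E_U\operatorname{Gap}(f_U)\ge p/(4\Lambda^3)$.

For every $U$ we also have $\operatorname{Gap}(f_U)\le\mathbb E_gf_U(g)+\Lambda^2p\le2\Lambda^2p$. Therefore $U$ is typical with probability at least $c\Lambda^{-5}\ge1/n$.

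**Correlations between configurations.** Expand the odd function $\psi$ in orthonormal Hermite polynomials, with coefficients $c_d$. Then $c_1=\lambda\beta$ and $\sum_dc_d^2=\beta$. For typical $U$, condition 1 bounds the linear part of $\Phi_U$ by $\Lambda\gamma\sqrt p$ in norm. For typical $U$ and $U'$, orthogonality gives
$$\langle\Phi_U,\Phi_{U'}\rangle_2\le\Lambda^2\gamma^2p+\sum_{i,i'}\mathcal K(\langle u_i,u'_{i'}\rangle),\qquad\mathcal K(r)=\sum_{d\ge3\text{ odd}}c_d^2r^{d+1}\le\beta r^2 .$$
Gaussian hypercontractivity (O'Donnell, 2014) gives
$$\sum_dc_d^2\Lambda^{-d}\le\|\psi\|_{L^{1+1/\Lambda}}^2=\beta^{2/(1+1/\Lambda)}\le e^2\beta^2.$$
Hence $\mathcal K(r)\le e^2\Lambda^3\gamma^2\beta^2r^2$ when $|r|\le\gamma$.

Fix a unit vector $u$ and put $r_i=\langle u_i,u\rangle$. Since $\sum_ir_i^2\le2/\beta$, the indices with $|r_i|\le\gamma$ contribute at most $\gamma\beta$ to $\sum_i\mathcal K(r_i)$. By condition 2, any set of at most $4/\gamma^2$ indices has Gram norm at most $2$, so $\sum r_i^2\le2$ over that set. It follows that fewer than $2/\gamma^2$ indices have $|r_i|>\gamma$, and that they contribute at most $2\beta$.

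Let $N(U,U')$ count the vectors of $U'$ whose inner product with some vector of $U$ exceeds $\gamma$ in absolute value. We have shown that
$$\langle\Phi_U,\Phi_{U'}\rangle_2\le2\gamma p+2\beta N(U,U'). \tag{9}$$
Taking $U'=U$ verifies the second part of (6).

**Counting.** Suppose that $2^b$ generators suffice. By Lemma 4.1, one of their fields $\Psi$ satisfies $\langle\Phi_U,\Psi\rangle_2\ge p/(2\Lambda^4)$ on a set $\mathcal A$ of typical configurations with $\mathbb P(\mathcal A)\ge2^{-b}/n$. Draw $U$ and $U'$ independently, each conditioned on $\mathcal A$. By Cauchy–Schwarz,
$$\mathbb E\langle\Phi_U,\Phi_{U'}\rangle_2=\|\mathbb E\Phi_U\|_2^2\ge p/(16\Lambda^{10}).$$
Together with (9), this forces $\mathbb P(N>\gamma M)\ge1/n$.

For fixed $U$ and unconditioned $U'$, the cap bound gives
$$\mathbb P(N>\gamma M)\le2^M\big(2Me^{-\gamma^2p/2}\big)^{\gamma M}\le e^{-\gamma^3Mp/4}.$$
Conditioning on $\mathcal A$ increases this by a factor of at most $n2^b$. Hence $b\ge c\gamma^3Mp$, which completes the proof of Theorem 2.2(b). $\square$

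## 5 Discussion

At any fixed accuracy, the premise of the GBS holds for every convex problem: the bootstrap has a generator whose size does not grow with $n$. At finer accuracy the loss matters. Every observation in a quantile regression adds bootstrap noise, and this noise hides the effect of individual kinks. A well-classified observation in a logistic regression adds almost no noise but can still constrain the replicates.

The results have several limits.

- Criterion (1) controls a replicate as a whole. It does not imply closeness in total variation, or accurate coverage for each coordinate when $p$ is large.
- Theorem 2.1 proves existence. It does not show that gradient training finds the polynomial, and we do not know whether its size can be made polynomial in $p$.
- The lower bounds require inverse-polylogarithmic accuracy, and the logistic construction uses offsets.
- The upper bounds count stored real numbers. We also verified the bit count for quantile regression.
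- We treated exponential weights only, and did not optimize the logarithmic factors.

## Appendix

### A.1 A Gaussian Coupling

**Lemma A.1.** *Let $v_j\in\mathbb R^p$ satisfy $|v_j|\le\eta\le1/2$ and $S=\sum_jv_jv_j^{\mathrm T}\preceq I$. The weights can be coupled with $Y\sim N(0,S)$ so that $\Delta=\sum_j(w_j-1)v_j-Y$ has these properties.*

*(i) $\mathbb E|\Delta|^2\le Cp\eta\log(2p)$.*

*(ii) For each $x>0$ there is a vector $R$ with $\mathbb P(R\ne\Delta)\le2pe^{1-x}$, such that $\mathbb E\phi(R)\le\mathbb E\phi(\sqrt{2\eta x}\,g)$ for every convex $\phi$.*

*Proof.* Take independent planar Brownian motions $B_j$ and set $w_j=|B_j(1)|^2/2$. Then $w_j-1=\int_0^1\langle B_j,dB_j\rangle$. On an extension of the space, there is a $p$-dimensional Brownian motion $B$ with
$$\sum_j(w_j-1)v_j=\int_0^1S_s^{1/2}\,dB,\qquad S_s=\sum_j|B_j(s)|^2v_jv_j^{\mathrm T}.$$
Define $Y=\int_0^1(2sS)^{1/2}dB$. Then $\Delta=\int_0^1Q_s\,dB$, where $Q_s=S_s^{1/2}-(2sS)^{1/2}$ satisfies $\|Q_s\|^2\le\|S_s-2sS\|$ (Bhatia, 1997, Theorem X.1.1).

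The martingale $S_s-2sS$ ends at $2\sum_j(w_j-1)v_jv_j^{\mathrm T}$. For independent symmetric matrices, $\mathbb E\operatorname{tr}\exp(\sum X_j)\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{X_j})$ (Tropp, 2012). Since $\log\mathbb Ee^{u(w_j-1)}\le u^2$ for $|u|\le1/2$, this gives
$$\mathbb E\operatorname{tr}\exp\{\pm(S_1-2S)/(2\eta)\}\le ep.$$
By Doob's inequality, $\mathbb P(\sup_s\|Q_s\|^2>2\eta x)\le2pe^{1-x}$. The Itô isometry now gives (i).

For (ii), let $\bar Q_s=Q_s1\{\|Q_s\|^2\le2\eta x\}$ and $R=\int_0^1\bar Q_s\,dB$. Add $\int_0^1(2\eta xI-\bar Q_s^2)^{1/2}dB'$, where $B'$ is an independent Brownian motion. The added term has conditional mean zero, and the sum is $N(0,2\eta xI)$ by Lévy's characterization. Apply Jensen's inequality. $\square$

### A.2 Proof of Theorem 2.1

Rescale the losses so that $t=1$, and put $T=T_1$. By John's theorem, after a linear change of variables, $T$ contains a unit ball with some center $\theta_0$ and lies in the concentric ball of radius $p$. Then $|\theta|\le2p$ on $T$, and Lemma 2.3(i) gives $\Sigma\preceq CI$. Set
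$$\delta=c\varepsilon,\qquad\kappa=2p/\delta,\qquad\eta=\kappa^{-C_1/\delta},\qquad T'=(1-\delta)T+\delta\theta_0 .$$
The constant $C_1$ will be chosen large, and the constants in Steps 1–3 do not depend on it. By Lemma 2.3(ii), $\mu=\mathbb E\min_TL_w$ lies in $[-C,0]$. Convexity gives $\mathbb E\min_{T'}L_w\le\mu+C\delta$.

If $\theta\in T'$, then $\theta\pm\delta e_l\in T$. Any $\zeta\in\partial D_j(\theta)$ satisfies $\pm\delta\zeta_l\le D_j(\theta\pm\delta e_l)$. Summing over $j$, $l$ and signs gives
$$\sum_{j=0}^n\max_{\zeta\in\partial D_j(\theta)}|\zeta|\le\kappa. \tag{10}$$
Exponential weights satisfy $\mathbb E[(w_j-1)f]=\mathbb E[w_j\partial_jf]$. Hence, for any index set $H$ and any $T'$-valued $G$ that is locally Lipschitz in the weights outside $H$,
$$\Big|\mathbb E\sum_{j\notin H}(w_j-1)D_j(G)\Big|\le\kappa\,\mathbb E\max_{j\notin H}w_j|\partial_jG|. \tag{11}$$

*Step 1: smoothing the exact generator.* Write $w_j=|g_j|^2/2$ with independent standard Gaussian $g_j\in\mathbb R^2$. Let $P_\alpha f(g)=\mathbb E_{g'}f(\alpha g+\sqrt{1-\alpha^2}\,g')$ be the Ornstein–Uhlenbeck operator. It multiplies Hermite degree $d$ by $\alpha^d$, and it is a contraction from $L^2$ to $L^{1+\alpha^{-2}}$ (O'Donnell, 2014).

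Take $\alpha=\sqrt{1-\delta}$. For fixed $\theta$, we have $P_\alpha L_w(\theta)=(1-\delta)L_w(\theta)+\delta L(\theta)$. Let $S(w)$ be a measurable minimizer of $L_w$ on $T'$, and put $G=P_\alpha S$. This is a smooth $T'$-valued function of $w$. By Jensen's inequality and reversibility,
$$\mathbb EL_w(G)\le\mathbb E[(1-\delta)L_w(S)+\delta L(S)]\le\mu+C\delta. \tag{12}$$

*Step 2: few weights have individual influence.* Let $I_j=\mathbb E\|\nabla_{g_j}P_{\sqrt\alpha}S\|_F^2$. The Hermite expansion gives
$$\sum_jI_j\le4p^2\sup_dd\alpha^d\le Cp^2/\delta .$$
Define $H=\{j\ge1:I_j>\eta^2\text{ or }|a_j|>\eta\}$. Then $|H|\le\kappa^C\eta^{-2}$.

We have $\nabla_{g_j}G=\sqrt\alpha\,P_{\sqrt\alpha}\nabla_{g_j}P_{\sqrt\alpha}S$, so its $L^{2+\delta/2}$ norm is at most $\sqrt{I_j}$. Also $w_j\partial_jG=(\nabla_{g_j}G)g_j/2$. With $r=2+\delta/4$, Hölder's inequality gives $\|w_j\partial_jG\|_{L^r}\le C\sqrt{I_j/\delta}$. Therefore
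$$\mathbb E\max_{j\notin H}(w_j|\partial_jG|)^r\le\sum_{j\notin H}(CI_j/\delta)^{r/2}\le\kappa^C\eta^{\delta/4}.$$
For large $C_1$, the right side of (11) is thus at most $\delta$.

Put $Z^\circ=\sum_{j\notin H}(w_j-1)a_j$. Suppressing the dependence on $w_H$, define
$$F(z;\theta)=L(\theta)+\langle z,\theta\rangle+\sum_{j\in H}(w_j-1)\ell_j(\theta).$$
Then $L_w=F(Z^\circ;\cdot)+\sum_{j\notin H}(w_j-1)D_j$. By (11) and (12),
$$\mathbb E\min_{T'}F(Z^\circ;\cdot)\le\mu+C\delta. \tag{13}$$

*Step 3: a Gaussian input.* Apply Lemma A.1(i) to the vectors $a_j/C$, $j\notin H$. It gives a centered Gaussian $Y$, independent of $w_H$, with $\mathbb E|Z^\circ-Y|^2\le\kappa^C\eta$. Let $N\sim N(0,\kappa^{-4}I)$ be independent of everything else, and put $Y'=Y+N$. Since $2p\,\mathbb E|Y'-Z^\circ|\le2\delta$, inequality (13) also holds with $Y'$ in place of $Z^\circ$.

Let $S'(z,w_H)$ minimize $F(z;\cdot)$ on $T'$. Let $P'$ be the Ornstein–Uhlenbeck operator with correlation $1-\delta$ on $Y'$ and correlation $\alpha$ on $g_H$. Then $P'F=(1-\delta)F+\delta L$. Put $G'=P'S'$ and
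$$\theta_1=G'(Z^\circ+N,w_H),\qquad\theta_2=G'(Y',w_H).$$
As in (12), $\mathbb EF(Y';\theta_2)\le\mu+C\delta$.

The operator $P'$ averages a function bounded by $2p$ against Gaussian noise of covariance at least $\delta\kappa^{-4}I$. Hence $G'$ is $\kappa^C$-Lipschitz in $z$, and $\|\theta_1-\theta_2\|_{L^2}\le\kappa^C\sqrt\eta$. By (10), the Lipschitz constant of $F(Z^\circ;\cdot)$ on $T'$ is at most $|Z_w|+\kappa\max(1,\max_Hw_j)$. This has $L^2$ norm at most $\kappa^C\log(1/\eta)$. It follows that $\mathbb EF(Z^\circ;\theta_1)\le\mu+C\delta$.

Now apply (11) to $\theta_1$, conditionally on $N$. Its right side is at most
$$\kappa^C\,\mathbb E\max_{j\notin H}w_j|a_j|\le\kappa^C\Big(24\sum_{j\notin H}|a_j|^4\Big)^{1/4}\le\kappa^C\sqrt\eta\le\delta .$$
We conclude that
$$\mathbb E[L_w(\theta_1)-\min_TL_w]\le C\delta. \tag{14}$$

*Step 4: truncation.* Let $\Pi$ be the Hermite expansion of $\theta_2$ through degree $d=\lceil C\delta^{-1}\log\kappa\rceil$. By rotation invariance in each $g_j$, it is a polynomial in $Y'$ and $w_H$. Moreover,
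$$\|\Pi-\theta_1\|_{L^2}\le2p\,\alpha^d+\kappa^C\sqrt\eta\le\kappa^{-3}.$$
The generator is $\theta^*=(1-\kappa^{-1})\Pi+\kappa^{-1}\theta_0$.

With probability at least $1-\delta$, we have $|\Pi-\theta_1|\le\kappa^{-2}$. In that case $\theta^*=(1-\kappa^{-1})\theta_1+\kappa^{-1}\theta'$ for some $\theta'\in\operatorname{conv}\{\theta_0\pm e_l\}$. Therefore
$$L_w(\theta^*)-\min_TL_w\le\{L_w(\theta_1)-\min_TL_w\}+\kappa^{-1}\sum_{l,\pm}\{L_w(\theta_0\pm e_l)-\min_TL_w\}.$$
The right side is always nonnegative. By (14), its mean is at most $C\delta+2p(1-\mu)/\kappa\le C\delta$.

On $\{\Omega_w\le1\}$ we have $\min_TL_w=\min L_w$. Choosing the constant in $\delta=c\varepsilon$ small proves (1). The polynomial has $p+|H|$ independent inputs and at most $p(1+p+|H|)^d$ coefficients, which gives the stated bounds. $\square$

### A.3 Proof of Theorem 2.4

Here $\Lambda=\log(3np/\varepsilon)$, and $\delta$ and $\eta$ are as in Algorithm 1. The count (4) follows from $\sum_j\|a_j\|^2_{\Sigma^{-1}}\le p$.

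Put $V_j=1\{j\in J\}/q_j$. By (2),
$$\tilde L-L_w-\delta L=\Big\langle Y-\sum_{j\notin H}(w_j-1)a_j,\ \cdot\ \Big\rangle+\sum_{j\notin H}\{(1+\delta)(V_j-1)-(w_j-1)\}D_j. \tag{15}$$
We bound both terms uniformly on $T_{2t}$.

*The remainders.* Let $(U_j)_{j\notin H}$ be either $(V_j)$ or $(w_j)$. Define
$$X=\sup_{T_{2t}}\Big|\sum_{j\notin H}(U_j-1)D_j\Big|,\qquad S=\sup_{T_{2t}}\sum_{j\notin H}U_jD_j,\qquad Q=\max_{j\notin H}q_jU_j .$$
Then $S\le2t+X$ and $\|Q\|_{L^\Lambda}\le C\Lambda$.

Let $h_k=2^{1-k}A\Lambda^2t$, and let $\pi_k\theta$ be a representative of the cell containing $\theta$ at level $h_k$. There are at most $\exp(2^{k-1})$ cells. At level zero there is only one, and we take $\pi_0\theta=0$. Since $\sigma_j\le\eta q_j$ outside $H$, condition (3) gives
$$\sum_{j\notin H}U_j^2\{D_j(\pi_k\theta)-D_j(\pi_{k-1}\theta)\}^2\le C\eta h_kQS .$$

Insert independent signs and condition on $U$. The largest signed increment at level $k$ has $L^\Lambda$ norm at most $C\{(\Lambda+2^k)\eta h_kQS\}^{1/2}$. Sum these bounds through $k=\lceil\log_2n\rceil$. By Cauchy–Schwarz, the remaining increment is at most $C(\eta h_0QS)^{1/2}$. Symmetrization followed by Cauchy–Schwarz yields
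$$\|X\|_{L^\Lambda}\le C\Lambda\sqrt{\eta h_0\|Q\|_{L^\Lambda}\|S\|_{L^\Lambda}}\le C\sqrt{c_0}\,\varepsilon\sqrt{t(2t+\|X\|_{L^\Lambda})}.$$
Hence $\|X\|_{L^\Lambda}\le C\sqrt{c_0}\,\varepsilon t$.

*The linear term.* Apply Lemma A.1(ii) to $v_j=(\Sigma^+)^{1/2}a_j$, $j\notin H$, with $x=3\Lambda$. Multiply the resulting Gaussian by $\Sigma^{1/2}$ to obtain $Y$. Except with probability $2pe^{1-3\Lambda}$, the linear term in (15) is $-\langle R,\Sigma^{1/2}\theta\rangle$. Convex domination, Gaussian concentration and Lemma 2.3 give
$$\Big\|\sup_{T_{2t}}|\langle R,\Sigma^{1/2}\theta\rangle|\Big\|_{L^\Lambda}\le C\sqrt{\eta\Lambda}\,(\Lambda^{3/2}+\sqrt\Lambda)t\le C\sqrt{c_0}\,\varepsilon t .$$

*Conclusion.* For small $c_0$, Markov's inequality shows that (15) is bounded in absolute value by $\delta t/3$ on $T_{2t}$, except with probability $\varepsilon/20$. With probability at least $0.9$ over $J$, the conditional exceptional probability is therefore at most $\varepsilon/2$.

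Suppose that this bound holds and that $\Omega_w\le t$. For $\theta\in T_{2t}$,
$$\tilde L(\theta)-\tilde L(\hat\theta_w)\ge L_w(\theta)-\min L_w+\delta\{L(\theta)-t\}-2\delta t/3 .$$
The right side is positive when $L(\theta)=2t$. By convexity, $\tilde L$ attains its minimum, and all its minimizers lie in $T_{2t}$. At a minimizer, the same inequality gives $L_w(\theta^*)-\min L_w\le5\delta t/3\le\varepsilon t/2$. Adding the contribution of the exceptional event proves (1). $\square$
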